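# On the Minimal Partial Information Error of a Sobolev Class: A Short Proof

Claude

*Autonomous unpublished manuscript*

Ratsaby and Maiorov measured the value of prior knowledge in learning by a quantity $I_{n,d}(\mathcal F)$. It is the least worst-case error in approximating a target $g\in\mathcal F$ by a class of pseudo-dimension $d$, when the class may depend on $n$ linear measurements of $g$. Their central result estimates this quantity for a Sobolev class, and its difficult half is the lower bound. We give a short, self-contained proof of that bound. A set is replaced repeatedly by the union or the intersection of two of its translates. A volume comparison forces many intersections, and each one supplies a point of a shattered set. Neither Sauer's lemma nor any tail or entropy estimate is used. The expression $1280n\ln n+128d\ln d$ in the original bound is replaced by $9n+4d$.

## 1. INTRODUCTION

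A learner who is told something about a target function can search a smaller hypothesis class, and so needs fewer examples. Ratsaby and Maiorov [9] made this quantitative by representing the prior knowledge as the values of $n$ linear functionals. For the Sobolev class $\mathcal F$ of smoothness $r$ in $l$ variables they stated that, for $n\ge20$ and $d\ge1$,

$$
\frac{1}{(1280n\ln n+128d\ln d)^{r/l}}\le I_{n,d}(\mathcal F)\le\frac{c}{(n+d)^{r/l}}. \tag{1}
$$

The upper bound [9, Theorem 2] comes from piecewise polynomial approximation. The lower bound [9, Theorem 4] is harder, since it must hold for every information operator and every nonlinear hypothesis class. Our purpose is to prove it by an elementary argument. For completeness we also give brief standard derivations of the upper bound and of the learning bound [9, Theorem 3] that rests on it.

Section 2 recalls the definitions. Section 3 discusses earlier proofs and the sources of our argument. Section 4 states the results, and the Appendix proves them. The whole proof of the lower bound is in Section A.1.

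## 2. OVERVIEW OF THE PARTIAL INFORMATION MODEL

Let $X=[0,1]^l$, and let $\|\cdot\|$ be the supremum norm on $X$. Fix integers $r,l\ge1$ and a number $M>0$. The target class $\mathcal F=W^{r,l}_\infty(M)$ consists of the functions on $X$ whose partial derivatives of orders $0,\dots,r$ are bounded by $M$ in absolute value.

DEFINITION 1 (Pseudo-dimension). A class $\mathcal H$ of real functions on $X$ *shatters* the points $x_1,\dots,x_k$ if, for some thresholds $t_1,\dots,t_k$, every subset of $\{1,\dots,k\}$ has the form $\{i:h(x_i)>t_i\}$ with $h\in\mathcal H$. The pseudo-dimension $\dim_p(\mathcal H)$ is the supremum of such $k$.

DEFINITION 2 (Minimal partial information error). For $n,d\ge1$,

$$
I_{n,d}(\mathcal F)=\inf_N\ \sup_{y\in N(\mathcal F)}\ \inf_{\dim_p(\mathcal H)\le d}\ \sup_{f\in\mathcal F,\ N(f)=y}\ \inf_{h\in\mathcal H}\|f-h\|,
$$

where $N$ ranges over linear maps into $\mathbb R^n$.

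Requiring $\dim_p(\mathcal H)=d$, as in [9], affects none of the bounds below.

DEFINITION 3 (Bump). A *bump of height* $\kappa>0$ for $\mathcal F$ is a function $\phi$ on $\mathbb R^l$ with $\phi(0)=\kappa$ whose partial derivatives of orders $0,\dots,r$ are bounded by $M$ in absolute value and vanish outside $(-\frac12,\frac12)^l$.

EXAMPLE. A suitable multiple of $\prod_{j=1}^l\max(1-4x_j^2,0)^{r+1}$ is a bump of height $c_0M$, where $c_0>0$ depends only on $r$ and $l$.

*Remark.* Since $I_{n,d}(\mathcal F)$ is proportional to $M$, the left inequality in (1) cannot hold for every $M>0$. Its proof in [9, Section A.3] fixes a bump of height $1$ in the class. The existence of such a bump is thus the normalization under which (1) is to be read. We treat every $M>0$ by keeping $\kappa$ in the bound.

## 3. MOTIVATION FOR A NEW PROOF

The proof in [9] uses translates of a bump to pass to a cube $[-1,1]^s$ cut by a subspace $L$ of codimension $n$. We keep this reduction. The finite-dimensional part of that proof has three steps:

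1. A tail estimate shows that many vertices lie near $L$.
2. Sauer's lemma and a second tail estimate show that one of them is far from the hypothesis class.
3. That vertex is moved to a nearby point of $L\cap[-1,1]^s$.

The third step appeals to a geometric argument which is not given, and closeness to $L$ alone does not justify it. For $L=\{z:\sum_i z_i=(s/2)z_1\}$, the vertex $(1,\dots,1)$ has Euclidean distance $1$ from $L$, but distance at least $\sqrt s/2$ from $L\cap[-1,1]^s$.

For the problem without partial information, Maiorov and Ratsaby [5] obtained the sharp order $d^{-r/l}$. Their method compares a large separated family with a packing bound for the hypothesis class. Packing bounds also underlie the later results of Achour *et al.* [1] and Tan *et al.* [13]. Ratsaby and Maiorov returned to Sobolev classes with partial information in [10]. We have seen only the abstract of that paper, and we claim no priority for the removal of the logarithms.

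We look instead for a coordinate cube in a projection of a set of indistinguishable targets. Such cubes are a known source of lower bounds for pseudo-dimension widths (cf. Malykhin [6]). Vershynin [14] finds them in general convex bodies by means of an extension of Sauer's lemma. That method, like the packing method, loses a constant factor in the size of the cube or of the error. Our construction loses none, which is what gives (1) even when $r/l$ is small.

The ingredients of the construction have precedents. Splitting into a union and an intersection is the step behind Pajor's form of Sauer's lemma [8] and the order shattering of Anstee, Rónyai, and Sali [2]. Banaszczyk [3] modifies a body one vector at a time, inside the union of two translates, and recovers signs in reverse order. Reis and Rothvoss [11] use volumes of Minkowski differences of zonotopes for the related problem of $\ell_1$ sparsification. Our contribution is to choose greedily between the union and the intersection, which produces the shattered set without counting sign patterns.

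## 4. BOUNDS FOR THE SOBOLEV TARGET CLASS

THEOREM 1. *Let $\mathcal F=W^{r,l}_\infty(M)$ have a bump of height $\kappa$. Then for all integers $n,d\ge1$,*

$$
I_{n,d}(\mathcal F)\ge\frac{\kappa}{(9n+4d)^{r/l}}.
$$

Section A.1 contains the proof. For $n\ge2$ and $d\ge1$ we have

$$
9n+4d\le1280n\ln n+128d\ln d.
$$

This holds term by term when $d\ge2$, and follows from $9n+4\le13n$ when $d=1$. Hence the case $\kappa=1$ contains [9, Theorem 4], with its stated constants, for all $r$ and $l$.

The next result restates [9, Theorems 2 and 5] with an explicit constant. It shows that the order in Theorem 1 is exact.

THEOREM 2. *Let $\alpha=\binom{r+l-1}{l}$ and $c_1=Ml^r\alpha^{r/l}$. Then for all $n,d\ge1$,*

$$
I_{n,d}(\mathcal F)\le\frac{c_1}{(n+d)^{r/l}}.
$$

*The bound is achieved by a linear operator $N$ and $d$-dimensional affine spaces $\mathcal H_y$ of piecewise polynomials.*

Section A.2 contains the proof.

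We turn to learning from examples. Let $\xi_1,\dots,\xi_m$ be independent with an arbitrary common distribution $P$ on $X$. For a target $g\in\mathcal F$ put

$$
L(h)=E|h(\xi_1)-g(\xi_1)|,\qquad L_m(h)=\frac1m\sum_{i=1}^m|h(\xi_i)-g(\xi_i)|.
$$

We make the usual measurability assumptions. In [9] the errors $L(h)$ are assumed bounded by a constant, with $P$ arbitrary. We read this as a pointwise bound on $|h-g|$.

THEOREM 3. *Let $\dim_p(\mathcal H)\le d$ and $\|h-g\|\le B$ for all $h\in\mathcal H$. Let $\hat h$ minimize $L_m$ over $\mathcal H$. Then for $0<\delta<1$, with probability at least $1-\delta$,*

$$
L(\hat h)\le\inf_{h\in\mathcal H}L(h)+8B\sqrt{\frac{d\ln(m+1)+\ln2}{m}}+B\sqrt{\frac{2\ln(1/\delta)}{m}}.
$$

Section A.3 contains the proof. One may take for $\mathcal H$ the class $\mathcal H_{N(g)}$ truncated to $[-M,M]$, since truncation increases neither the errors nor the pseudo-dimension. Then $B=2M$, and the infimum is at most $c_1(n+d)^{-r/l}$. The same bound on the infimum holds for the optimal information and hypothesis class of [9], by their optimality. This gives [9, Theorem 3], without its factor $\log^2d$.

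## 5. CONCLUSIONS

The lower bound of Ratsaby and Maiorov follows from a single volume comparison in the information space $\mathbb R^n$. Among $9n+4d$ bumps there are more than $d$ whose signs can be prescribed freely while the information stays fixed. Consequently $I_{n,d}(\mathcal F)$ has exact order $M(n+d)^{-r/l}$, and piecewise polynomials are optimal up to a factor depending only on $r$ and $l$.

## APPENDIX: PROOFS OF RESULTS

We write $\operatorname{vol}$ for Lebesgue measure and $|S|$ for the cardinality of a finite set. For $u_1,\dots,u_s\in\mathbb R^n$ let

$$
Z(u_1,\dots,u_s)=\Big\{\sum_{i=1}^sa_iu_i:\ a\in[-1,1]^s\Big\}.
$$

### A.1. *Proof of Theorem 1*

We begin with a classical formula (Shephard [12]) and include its proof.

LEMMA 1. $\displaystyle\operatorname{vol}Z(u_1,\dots,u_s)=2^n\sum_{|J|=n}|\det(u_j)_{j\in J}|$, *where $J$ ranges over subsets of* $\{1,\dots,s\}$.

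*Proof.* The cases $n=1$ and $s=0$ are clear. We use induction on $s$ and may assume $u_s\ne0$. Let $\pi$ be the orthogonal projection onto $u_s^\perp$. Adding the segment $[-u_s,u_s]$ to the convex set $Z(u_1,\dots,u_{s-1})$ lengthens each chord parallel to $u_s$ by $2\|u_s\|_2$. The volume therefore grows by $2\|u_s\|_2\operatorname{vol}_{n-1}Z(\pi u_1,\dots,\pi u_{s-1})$. By induction and the base-times-height rule for determinants, this equals the sum of the terms with $s\in J$. ■

The next lemma is the main step.

LEMMA 2. *Let $n,d\ge1$, $s\ge9n+4d$, and $u_1,\dots,u_s\in\mathbb R^n$. There exist $y\in\mathbb R^n$ and $S\subset\{1,\dots,s\}$ with $|S|>d$ such that every $\sigma\in\{-1,1\}^S$ extends to a vector $a\in[-1,1]^s$ with $\sum_ia_iu_i=y$.*

*Proof.* If all $u_i$ vanish, the claim is trivial. Otherwise we may assume that they span $\mathbb R^n$, since passing to their span only lowers $n$. Order them so that $|\det(u_1,\dots,u_n)|$ is as large as possible. Put $Z=Z(u_1,\dots,u_s)$ and $U_n=Z(u_1,\dots,u_n)$. Then $\operatorname{vol}U_n>0$, and Lemma 1 gives $\operatorname{vol}Z\le\binom sn\operatorname{vol}U_n$.

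For $i=n+1,\dots,s$ consider the two translates $U_{i-1}+u_i$ and $U_{i-1}-u_i$. The volumes of their union and their intersection add up to $2\operatorname{vol}U_{i-1}$. Starting with $S$ empty, define the compact set $U_i$ as follows.

- If the union has volume at least $\frac32\operatorname{vol}U_{i-1}$, let $U_i$ be the union.
- Otherwise let $U_i$ be the intersection, which has volume at least $\frac12\operatorname{vol}U_{i-1}$, and put $i$ in $S$.

In both cases $U_i\subset Z(u_1,\dots,u_i)$ by induction. Hence

$$
\Big(\frac32\Big)^{s-n}3^{-|S|}\le\frac{\operatorname{vol}U_s}{\operatorname{vol}U_n}\le\binom sn\le8^n\Big(\frac98\Big)^s,
$$

where the last inequality comes from expanding $(1+\frac18)^s$. Since $(4/3)^9>12$ and $(4/3)^4>3$, we obtain

$$
3^{|S|}\ge(4/3)^s\,12^{-n}>3^d.
$$

Thus $|S|>d$.

The set $U_s$ has positive volume, so we may fix $y\in U_s$. Given $\sigma$, put $y_s=y$. For $i=s,\dots,n+1$ in turn, choose $a_i\in\{-1,1\}$ such that $y_{i-1}=y_i-a_iu_i$ lies in $U_{i-1}$. If $U_i$ is a union, at least one sign works. If $i\in S$, both signs work, and we take $a_i=\sigma_i$. Finally, $y_n\in U_n$ supplies $a_1,\dots,a_n\in[-1,1]$. ■

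*Proof of Theorem 1.* Let $s=9n+4d$ and $k=\lfloor s^{1/l}\rfloor\ge1$. The grid $\{0,1/k,\dots,1\}^l$ has $(k+1)^l>s$ points. Choose distinct grid points $x_1,\dots,x_s$ and define on $X$

$$
\phi_i(x)=k^{-r}\phi\big(k(x-x_i)\big),\qquad f_a=\sum_{i=1}^sa_i\phi_i\quad(a\in[-1,1]^s).
$$

The derivatives of $\phi_i$ of order $j\le r$ are bounded by $k^{j-r}M\le M$. They vanish outside the open cube of side $1/k$ centered at $x_i$, and these cubes are disjoint. Therefore $f_a\in\mathcal F$ and $f_a(x_i)=a_i\kappa k^{-r}$.

Let $N$ be any linear map into $\mathbb R^n$, and apply Lemma 2 to $u_i=N(\phi_i)$. For each $\sigma\in\{-1,1\}^S$ we get $f_\sigma\in\mathcal F$ with

$$
N(f_\sigma)=y,\qquad f_\sigma(x_i)=\sigma_i\kappa k^{-r}\quad(i\in S).
$$

Suppose that a class $\mathcal H$ contains, for each $\sigma$, a function $h_\sigma$ with $\|f_\sigma-h_\sigma\|<\kappa k^{-r}$. Then $h_\sigma(x_i)$ has sign $\sigma_i$ for all $i\in S$, so $\mathcal H$ shatters $|S|>d$ points. Every class of pseudo-dimension at most $d$ is therefore at distance at least $\kappa k^{-r}\ge\kappa s^{-r/l}$ from some $f\in\mathcal F$ with $N(f)=y$. ■

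*Remark.* If a factor $\frac13$ is acceptable, Lemma 1 can be dropped too. Take $s=3(n+d)$, start from $U_0=\frac13Z$, and translate by $\pm\frac23u_i$ for $i=1,\dots,s$. Again $U_s\subset Z$, so $(3/2)^s3^{-|S|}\le3^n$ and $|S|>d$. The resulting $a\in[-1,1]^s$ satisfies $\sigma_ia_i\ge\frac13$ on $S$. This gives $I_{n,d}(\mathcal F)\ge\frac\kappa3(3n+3d)^{-r/l}$.

### A.2. *Proof of Theorem 2*

We follow [9], using Taylor polynomials in place of projections. Let $t=((n+d)/\alpha)^{1/l}$. If $t<1$, put $Tf=0$. Otherwise let $q=\lfloor t\rfloor\ge t/2$ and partition $X$ into $q^l$ equal cubes. On each cube let $Tf$ be the Taylor polynomial of $f$ of degree $r-1$ at the center. Its remainder is at most $M(l/(2q))^r$. In both cases

$$
\|f-Tf\|\le Ml^rt^{-r}=c_1(n+d)^{-r/l}\qquad(f\in\mathcal F).
$$

The linear operator $T$ has rank at most $n+d$. Write $Tf=\sum_{i=1}^{n+d}\lambda_i(f)\psi_i$, with linearly independent piecewise polynomials $\psi_i$ and linear functionals $\lambda_i$, some possibly zero. Set

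$$
N=(\lambda_1,\dots,\lambda_n),\qquad\mathcal H_y=\sum_{i=1}^ny_i\psi_i+\operatorname{span}\{\psi_{n+1},\dots,\psi_{n+d}\}.
$$

Then $Tf\in\mathcal H_{N(f)}$, and it remains to check that $\dim_p(\mathcal H_y)=d$.

By linear independence, $\mathcal H_y$ interpolates arbitrary values at some $d$ points, and so shatters them. For any $d+1$ points there is $w\ne0$ such that $\sum_iw_ih(x_i)$ is constant on $\mathcal H_y$. If $h$ and $h'$ realized the subsets $\{i:w_i>0\}$ and $\{i:w_i<0\}$, we would have $\sum_iw_i(h(x_i)-h'(x_i))>0$, a contradiction. ■

### A.3. *Proof of Theorem 3*

We use two textbook inequalities, neither of which is needed for Theorems 1 and 2.

(a) *The Vapnik–Chervonenkis inequality* [4, Chapters 3 and 4]. If a class $\mathcal A$ of sets has VC-dimension at most $d$ and $P_m$ is the empirical measure, then

$$
E\sup_{A\in\mathcal A}|P(A)-P_m(A)|\le\eta,\qquad\text{where }\eta=2\sqrt{\frac{d\ln(m+1)+\ln2}{m}}.
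$$

(b) *The bounded differences inequality* [7]. Suppose a function of $m$ independent variables changes by at most $B/m$ when one variable is changed. Then it exceeds its mean by more than $B\sqrt{\ln(1/\delta)/(2m)}$ with probability at most $\delta$.

Let $\Delta=\sup_{h\in\mathcal H}|L(h)-L_m(h)|$. Pointwise on $X$,

$$
|h-g|=\int_0^B\big(1_{\{h>g+t\}}+1-1_{\{h>g-t\}}\big)\,dt.
$$

For each fixed real $t$, the sets $\{h>g+t\}$ with $h\in\mathcal H$ form a class of VC-dimension at most $d$, by Definition 1. Taking the supremum inside the integral and applying (a) gives $E\Delta\le2B\eta$. By (b), with probability at least $1-\delta$,

$$
\Delta\le2B\eta+B\sqrt{\ln(1/\delta)/(2m)}.
$$

The theorem follows from $L(\hat h)\le\inf_{h\in\mathcal H}L(h)+2\Delta$. ■
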